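# Certifying Label-Shift Robustness for Blackbox Functions: The Sample Cost of the Intrinsic Gap

Claude

*Autonomous unpublished manuscript*

## Abstract

The Gramian certificate of Weber et al. (2022) bounds the risk of a blackbox model over a Hellinger ball of radius $\rho$. It is conservative when only the label frequencies change, and its authors call the excess the *intrinsic gap*. We determine how much of this gap any method can remove. With $n$ samples, $K\ge2$ classes and $\rho\le 0.9$, the smallest possible slack of a label-shift certificate is, up to universal constants,
$$n^{-1/2}+\rho\,\omega^{1/2}+\rho^{4/3}\omega^{1/3},\qquad \omega=\min\Big\{1,\frac{K}{n\ln K}\Big\}.$$
A polynomial-time blackbox certificate attains this rate, and full knowledge of the model does not improve it. In particular, the optimal rate is $n^{-1/3}$ already for two classes. We also show that $K/\ln K$ is an all-or-nothing threshold. With many more samples the whole gap can be closed. With many fewer, every valid certificate for the classification error must report essentially the Gramian value on some distribution whose true worst-case error is essentially the smallest possible.

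## 1. Introduction

Class frequencies rarely stay fixed after a model is deployed. Some classes become more common, others disappear, and new ones arrive. A robustness certificate turns a sample from the source distribution $P$ into a high-probability upper bound on
$$\sup_{Q\in\mathcal U_P}\mathbb E_Q[\ell(X,Y)],$$
where $\mathcal U_P$ is a set of anticipated shifts and $\ell$ is the loss of the model.

Weber et al. (2022) gave such a certificate when $\mathcal U_P$ is a Hellinger ball. It uses only the mean and variance of a bounded loss, so it applies to models of any size. Label shifts form a subset of the ball and are covered automatically, but the bound then also pays for shifts that cannot occur. Weber et al. identify this intrinsic gap in their Section 3.2 and leave specific shifts to future work.

The gap can be large. Suppose that every class has error $15\%$ and $\rho=0.1$. The worst label shift raises the error to $16.7\%$, while the Gramian bound is $26.4\%$.

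If the frequency and risk of each class were known, a convex program would remove the gap. The obstacle is statistical: a Hellinger shift can give substantial weight to classes that are barely represented in the sample. In this paper we measure this obstacle up to constants, jointly in the sample size, the number of classes and the radius. Table 1 places the result among earlier guarantees.

| Reference | What shifts | Distance | Guarantee |
|---|---|---|---|
| Duchi & Namkoong (2021) | joint law | Cressie–Read | minimax bounds for joint shifts |
| Weber et al. (2022) | joint law | Hellinger | valid for label shift, with a gap of order $\rho$ |
| Kang et al. (2022) | group proportions | Hellinger | tight given exact group statistics |
| Xu et al. (2026) | joint law | transport, $f$-divergence | asymptotically tight for joint shifts |
| This paper | label proportions | Hellinger | matching bounds in $n$, $K$ and $\rho$ |

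*Table 1. Guarantees on the worst-case risk of a fixed model.*

We make three contributions.

- We prove a lower bound on the slack of every label-shift certificate, including certificates with whitebox access (Theorem 2.3).
- We construct a blackbox certificate that matches it for every bounded loss, with no loss of logarithmic factors (Proposition 3.1).
- We show that with $o(K/\ln K)$ samples the Gramian bound on the classification error cannot be improved uniformly, even by a small additive constant (Theorem 3.2).

## 2. Label-Shift Robustness for Blackbox Functions

Let $\ell\colon\mathcal X\times[K]\to[0,1]$ be the composition of a model and a loss. A loss bounded by $M$ only rescales our results. For a distribution $P$, put
$$p_y=P(Y=y),\qquad a_y=1-\mathbb E_P[\ell\mid Y=y],$$
with $a_y=0$ when $p_y=0$. We call $a_y$ the accuracy of class $y$.

A label shift replaces $p$ by $q$ and keeps the law of $X$ given $Y$. As in Weber et al. (2022), unseen classes may appear. Nothing is known about them, so we represent them by a label $0$ with $p_0=a_0=0$. The squared Hellinger distance of the shift is $1-\sum_y\sqrt{p_yq_y}$. The worst-case risk is therefore
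$$\mathcal R_\rho(P)=\max\Big\{\sum_{y=0}^Kq_y(1-a_y)\ :\ \sum_{y}\sqrt{p_yq_y}\ge1-\rho^2\Big\},\tag{1}$$
where $q$ ranges over probability vectors on $\{0,\dots,K\}$.

**Definition 2.1 (Slack).** A certificate $\hat C$ is a possibly randomized function of $n$ independent samples from $P$. It is *valid* if $\mathbb P(\hat C\ge\mathcal R_\rho(P))\ge0.99$ for every $P$. We write $\mathrm{Slack}(n,K,\rho)$ for the infimum of all $\Delta$ such that some valid certificate also satisfies $\mathbb P(\hat C\le\mathcal R_\rho(P)+\Delta)\ge0.99$ for every $P$.

Throughout, we write
$$b=(1-\rho^2)^2,\qquad \kappa=1-b\in[\rho^2,2\rho^2].$$
For $t>0$, define
$$G(t)=\sum_y\frac{p_y}{a_y+t},\qquad \Phi(t)=\frac1{G(t)}-t,\qquad F(t)=b\,\Phi(t)-\kappa t.$$
The following is a form of the usual $f$-divergence duality (Ben-Tal et al., 2013).

**Lemma 2.2.** For $0<\rho<1$, we have $1-\mathcal R_\rho(P)=\sup_{t>0}F(t)$.

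To locate the intrinsic gap in this formula, split the mass of each class into $u_y=p_ya_y$ and $v_y=p_y(1-a_y)$. Let $U=\sum_yu_y$, let $V=\sum_yv_y=\mathbb E_P\ell$, and let $s=t/(1+t)$. Bringing terms to a common denominator gives
$$G(t)=\frac U{1+t}+\frac Vt-\frac{S(t)}{t^2(1+t)},\qquad S(t)=\sum_{y:\,p_y>0}\frac{u_y\cdot sv_y}{u_y+sv_y}.\tag{2}$$
If every class is always right or always wrong, then $S=0$, and $\mathcal R_\rho(P)$ is the Gramian bound for the 0-1 loss. The gap is thus carried by $S(t)$, which measures the overlap between the labels of correct and incorrect predictions. Closing the gap means estimating this overlap at a value of $t$ that itself depends on $P$.

Call $\ell$ *nondegenerate* if $\ell(\cdot,y)$ takes both values $0$ and $1$ for each $y$. The 0-1 loss of any classifier that can output every label is nondegenerate.

**Theorem 2.3.** There are universal constants $c_1,C_1>0$ with the following property. Let $n\ge1$, $K\ge2$ and $0<\rho\le0.9$, and put
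$$\omega=\min\Big\{1,\frac K{n\ln K}\Big\},\qquad \Delta^*=n^{-1/2}+\rho\,\omega^{1/2}+\rho^{4/3}\omega^{1/3}.$$
Then $\mathrm{Slack}(n,K,\rho)\le C_1\Delta^*$ for every loss $\ell$, using a certificate that sees only the labels and losses of the samples. If $\ell$ is nondegenerate, then $\mathrm{Slack}(n,K,\rho)\ge c_1\Delta^*$, even for certificates that know the function $\ell$.

The proof is in Appendix A. We make three observations.

First, for a target slack $\Delta$ below a small constant times $\rho$, the necessary and sufficient sample size is of order
$$\frac1{\Delta^2}+\frac K{\ln K}\Big(\frac{\rho^2}{\Delta^2}+\frac{\rho^4}{\Delta^3}\Big).$$
For fixed $\Delta$ and large $K$, this is less than one sample per class.

Second, for fixed $K$ and $\rho$ the rate is $n^{-1/3}$. A class with mass $\rho^2t^2$ and accuracy at most $t$ can be inflated to mass of order $\rho^2$. Whether its accuracy is $0$ or $t$ then changes the risk by about $\rho^2t$. But its correct predictions have probability only $\rho^2t^3$, so they go unseen when $t\ll(n\rho^2)^{-1/3}$.

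Third, restricting the shift makes the statistical problem harder. The worst-case 0-1 risk over the whole Hellinger ball is a Lipschitz function of $\arcsin\sqrt V$, and so it can be estimated at rate $n^{-1/2}$.

## 3. Certifying Generalization under Label Shift

We now describe the optimal certificate. We then return to the Gramian bound and to other kinds of shift.

### 3.1 Finite Sample Results

If $\omega=1$, it suffices to add $\sqrt2\rho$ to a Hoeffding upper bound on $V$. Indeed $V\le\mathcal R_\rho(P)\le V+\sqrt2\rho$, because total variation is at most $\sqrt2$ times the Hellinger distance. For $\omega<1$ the certificate has four steps.

**Counts.** Let $m=n/2$ and draw $N\sim\mathrm{Poi}(m)$. For each $i\le N$, draw $I_i\sim\mathrm{Bernoulli}(1-\ell(X_i,Y_i))$. Let $A_y$ and $B_y$ count the samples of class $y$ with $I_i=1$ and $I_i=0$, respectively. Put
$$\hat U=\frac1m\sum_yA_y,\qquad \hat V=\frac1m\sum_yB_y,\qquad \hat W=\hat U+\hat V.$$

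**Overlap.** Let $D=\lceil\frac12\ln K\rceil$, and let $\mathcal T_D$ be the Chebyshev polynomial of degree $D$. Define $\beta_j$ by
$$\frac{1-\mathcal T_D(1-\lambda/D)}D=\sum_{j\ge0}\beta_j\frac{\lambda^j}{j!}.$$
For integers $A,B\ge0$ with sum $T$, put
$$f(A,B)=(T-\beta_T)\frac{AB}{T(T-1)}\quad\text{if }T\ge2,$$
and $f(A,B)=0$ otherwise. Estimate $S(t)$ by the finite sum
$$\hat S(t)=\frac1m\sum_y\mathbb E\big[f(A_y,B'_y)\mid A_y,B_y\big],\qquad B_y'\sim\mathrm{Bin}(B_y,s).$$
Substitute $\hat U,\hat V,\hat S$ in (2) to obtain $\hat G(t)$, and put $\hat\Phi(t)=\hat W/\hat G(t)-t$.

**Grid.** Let $w(t)=(1+t)/t^2$, and fix a constant $\Lambda\ge1$. Define $t_1$ as the unique solution of
$$\kappa t_1=\Lambda\,\omega\,w(t_1).\tag{3}$$
Let $t_j=j^2t_1$, and let $J$ be the first index with $t_J\ge\kappa^{-1/2}$.

**Output.** With the margin $r=\sqrt{\Lambda/m}+\kappa t_1$, return
$$\hat C=1-\max_{j\le J}\{b\,\hat\Phi(t_j)-\kappa t_j\}+r.$$
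Return $1$ instead if $r>1$, if $N>n$, or if some $\hat G(t_j)\le0$.

**Proposition 3.1.** If $\Lambda$ is a large enough universal constant, $\omega<1$ and $\rho\le0.9$, then for every $P$,
$$\mathbb P\big(\mathcal R_\rho(P)\le\hat C\le\mathcal R_\rho(P)+10r\big)\ge0.99.$$

By (3), $\kappa t_1^3\le2\Lambda\omega$ if $t_1\le1$, and $\kappa t_1^2\le2\Lambda\omega$ otherwise. Hence $r=O(\Delta^*)$, which is the upper bound of Theorem 2.3. Equation (3) also gives $\kappa t_1^2\ge1/n$. So $J\le1+n^{1/4}$, and the certificate is computable in polynomial time.

### 3.2 Classification Error

For a 0-1 loss with mean $\epsilon$ and a radius with $\rho^2\le1-\sqrt\epsilon$, the Gramian bound is
$$\Gamma_\rho(\epsilon)=\epsilon+2\sqrt{b\kappa\,\epsilon(1-\epsilon)}+\kappa(1-2\epsilon).$$
At the other extreme, Jensen's inequality gives $\Phi\le1-\epsilon$. By Lemma 2.2, the label-shift risk is therefore at least $\epsilon+\kappa(1-\epsilon)$, with equality when all classes are equally accurate. With few samples, the whole distance between these two values is lost.

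**Theorem 3.2.** Fix $\epsilon\in(0,1)$, $0<\rho^2\le1-\sqrt\epsilon$ and $\zeta>0$. There are $c_2>0$ and $K_2$ such that the following holds for $K\ge K_2$ and $n\le c_2K/\ln K$. For every nondegenerate 0-1 loss and every valid certificate $\hat C$, there is a distribution $P$ with
$$|\mathbb E_P\ell-\epsilon|\le\zeta,\qquad \mathcal R_\rho(P)\le\epsilon+\kappa(1-\epsilon)+\zeta,$$
under which
$$\mathbb P\big(\hat C\ge\Gamma_\rho(\epsilon)-\zeta\big)\ge0.99-\zeta.$$

In the example of Section 1, every valid method can thus be forced to report about $26.4\%$ when the truth is about $16.7\%$. Conversely, Theorem 2.3 gives vanishing slack as soon as $n\ln K/K\to\infty$.

### 3.3 Other Distribution Shifts

Our proofs use the label only as the index of a group whose conditional law stays fixed. They apply unchanged to shifts in any observed attribute with $K$ values, including a discrete covariate.

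**Corollary 3.3.** Let $\mathcal X$ be infinite, and let $\ell$ be the 0-1 loss of a classifier on a problem with at least two labels. Then the conclusion of Theorem 3.2 holds for covariate shifts at every sample size $n$.

*Proof.* Use $K$ distinct points of $\mathcal X$ as the groups, with $K$ large enough for Theorem 3.2. At every other point, let the label disagree with the classifier. The worst-case risk under covariate shift is then (1). ∎

**Discussion.** Allowing unseen classes is necessary for the slack to vanish. Suppose that $q_0=0$ were imposed in (1). Take $p=(1-\delta,\delta)$, with accuracies either $(1,1)$ or $(1,0)$. The worst-case risks are $0$ and at least $\kappa$, while the samples become indistinguishable as $\delta\to0$. The slack would then be at least $\kappa$ for every $n$.

## 4. Related Work

The closest works are Weber et al. (2022) and Kang et al. (2022). The latter treat Hellinger shifts of subpopulation proportions under a fairness constraint. Their convex program is tight in terms of the exact proportions and risks. Hu et al. (2018) and Zhang et al. (2021) use divergence balls over group or label proportions for training. To our knowledge, the optimal slack for (1) was not known even for $K=2$.

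For shifts of the joint law, Duchi & Namkoong (2021) and Li (2026) study the sample complexity of $f$-divergence risks, and Xu et al. (2026) give asymptotically tight certificates. In those settings the quantity being reweighted is observed on each sample. In ours it is an unobserved conditional mean. Subbaswamy et al. (2021) also reweight conditional risks, but over subpopulations of a prescribed size, which bounds the likelihood ratio. Corollary 3.3 is in the spirit of the impossibility results of Barber (2020) for distribution-free inference on conditional probabilities.

Our tools come from functional estimation on large alphabets. The scale $K/\ln K$ and the use of moment-matched Poisson mixtures are due to Valiant & Valiant (2011), Jiao et al. (2015) and Wu & Yang (2016). The construction behind Theorem 3.2 is related to the Valiant–Valiant lower bound for $\ell_1$ distance. Our Chebyshev correction adapts an idea of Wu & Yang (2019). Han et al. (2016) obtain minimax rates for estimating fixed divergences, including the Hellinger distance. Here the functional varies with a dual variable, and its weight in (2) is singular at $t=0$. The optimization over this variable produces the cube root.

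## 5. Conclusion

We have determined the optimal slack of Hellinger certificates under label shift. The intrinsic gap of the Gramian certificate can be closed once the sample size is well above $K/\ln K$, at a rate that is eventually $n^{-1/3}$. Well below that size, the Gramian value cannot be improved uniformly.

These results concern the worst case over unknown class frequencies, and known, balanced frequencies may allow a better rate. We have not optimized the constants or evaluated the certificate experimentally.

## A. Proofs

We write $L=1-\mathcal R_\rho(P)$. Constants hidden by $O(\cdot)$ are universal. Note that $b\ge1/28$ when $\rho\le0.9$.

### A.1 Proof of Lemma 2.2

Let $Y\sim p$, and put
$$a=a_Y,\qquad g=\frac1{a+t},\qquad \gamma=\frac g{G(t)}=\frac{t+\Phi(t)}{t+a}.$$

**Lemma A.1.** For all $t>0$:

1. $\mathbb E\gamma=1$, $\ \mathbb E[a\gamma]=\Phi\in[0,1]$, $\ \Phi'=\mathbb E(\gamma-1)^2$, and $\mathbb E[a\gamma^2]=\Phi-t\Phi'$.
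2. $0\le\Phi'\le\min\{\Phi/t,\ V/t^2\}$.
3. $\Phi$ is concave, and $t^2\Phi'(t)$ is nondecreasing.

*Proof.* Let $G_k=\mathbb Eg^k$. Then $\Phi'=G_2/G_1^2-1=\mathbb E\gamma^2-1$. The rest of part 1 follows from $(a+t)\gamma=t+\Phi$.

Since $\mathbb E[a\gamma^2]\ge0$, we have $\Phi'\le\Phi/t$. Since $G_1\ge1/(1+t)$,
$$\Phi'=\frac{\operatorname{Var}g}{G_1^2}\le(1+t)^2\,\mathbb E\Big(g-\frac1{1+t}\Big)^2=\mathbb E\frac{(1-a)^2}{(a+t)^2}\le\frac V{t^2}.$$

Finally, $-\Phi''=2(G_3-G_2^2/G_1)/G_1^2$, and $g\le1/t$ gives
$$0\le G_3-G_2^2/G_1=\min_x\mathbb E[g(g-x)^2]\le\frac{\operatorname{Var}g}t.$$
Thus $0\le-\Phi''\le2\Phi'/t$, which is part 3. ∎

If $q$ is feasible in (1), the Cauchy–Schwarz inequality gives $b\le G(t)\sum_yq_y(a_y+t)$. Hence $L\ge F(t)$ for every $t$.

Conversely, suppose that $F'(t)=b\,\mathbb E\gamma^2-1\le0$. Put $q_y=bp_y\gamma_y^2$ for $y\ge1$, and give the remaining mass to label $0$. This $q$ is feasible, and
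$$\sum_yq_ya_y=b(\Phi-t\Phi')=F(t)-tF'(t).$$
If $F'$ has a zero, we are done. Otherwise $-\kappa\le F'<0$ everywhere, because $F'\to-\kappa$ at infinity, and we let $t\to0$. ∎

We record two consequences. Since $\Phi$ is nondecreasing,
$$F(t')\le F(t)+\kappa t\qquad\text{for }t'\le t.\tag{4}$$

Next, suppose that the laws of $a$ under $P$ and $\tilde P$ are within $\delta\le1$ in total variation. Then $|G-\tilde G|\le\delta/(t(1+t))$, and so $|\Phi-\tilde\Phi|\le\delta(1+t)/t$. Applying (4) with $t=\sqrt\delta$ gives
$$|\mathcal R_\rho(P)-\mathcal R_\rho(\tilde P)|\le3\sqrt\delta.\tag{5}$$

### A.2 Proof of Proposition 3.1

We may assume $r\le1$. We analyze the procedure on an infinite sample and account for the event $N>n$ at the end. The counts $A_y\sim\mathrm{Poi}(mu_y)$ and $B_y\sim\mathrm{Poi}(mv_y)$ are then independent.

**Lemma A.2.** Let $A\sim\mathrm{Poi}(\lambda\alpha)$ and $B\sim\mathrm{Poi}(\lambda(1-\alpha))$ be independent, and put
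$$R=f(A,B)-(1-\alpha)^2A-\alpha^2B.$$
Then $|\mathbb ER|\le1/(2D)$ and $\mathbb ER^2\le4e^{2D}/D^2$.

*Proof.* The Chebyshev polynomial satisfies
$$0\le \mathcal T_D^{(j)}(1)=\prod_{i=0}^{j-1}\frac{D^2-i^2}{2i+1}\le\frac{D^{2j}}{j!}.$$
Hence $\beta_0=0$, $\beta_1=1$, and $|\beta_j|\le D^{j-1}/j!\le e^D/D$.

Let $T=A+B\sim\mathrm{Poi}(\lambda)$. We have $|\mathcal T_D(x)|\le1$ on $[-1,1]$ and $|\mathcal T_D(x)|\le(2|x|)^D\le e^{D|x|}$ elsewhere. Thus $|\mathcal T_D(1-\lambda/D)|\le e^\lambda$ for all $\lambda\ge0$, and
$$|\mathbb E\beta_T|=e^{-\lambda}\,\frac{|1-\mathcal T_D(1-\lambda/D)|}D\le\frac2D.$$

Given $T$, the count $A$ is $\mathrm{Bin}(T,\alpha)$. Therefore $\mathbb E[f\mid T]=(T-\beta_T)\alpha(1-\alpha)$, and this also holds for $T\le1$. It follows that $\mathbb ER=-\alpha(1-\alpha)\mathbb E\beta_T$, which proves the first claim.

We have $R=0$ when $T=0$. For $T\ge1$,
$$R=\Big(f-\frac{AB}T\Big)-\frac{(A-\alpha T)^2}T.$$
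The first term is $0$ for $T=1$ and $(1-\beta_T)AB/(T(T-1))$ for $T\ge2$. Its absolute value is therefore at most $e^D/D$. The second term has second moment at most $1$, because a binomial variable has fourth central moment at most $T^2$. The triangle inequality in $L_2$ gives the second claim. ∎

**Step 1: linearization.** Fix $t$. For each class with $p_y>0$, apply Lemma A.2 to $(A_y,B_y')$, where $B'_y\sim\mathrm{Poi}(msv_y)$ and
$$\alpha_y=\frac{u_y}{u_y+sv_y}=\frac{a_y(1+t)}{a_y+t}.$$
With $\bar R_y=\mathbb E[R_y\mid A_y,B_y]$, we obtain
$$m\hat S(t)=\sum_y\big((1-\alpha_y)^2A_y+\alpha_y^2sB_y+\bar R_y\big).$$
The $\bar R_y$ are independent, and $e^{2D}\le e^2K$. Jensen's inequality and Lemma A.2 give
$$\mathbb E\Big(\sum_y\bar R_y\Big)^2\le\frac{K^2}{4D^2}+\frac{4Ke^{2D}}{D^2}\le\frac{120K^2}{\ln^2K}.\tag{6}$$

Now substitute in (2). In $m\hat G$, the coefficient of $A_y$ simplifies to $g_y-(1-a_y)g_y^2$, and that of $B_y$ to $g_y+a_yg_y^2$. Thus
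$$\hat G(t)=\frac1m\sum_{i\le N}\big(g_{Y_i}-(I_i-a_{Y_i})g_{Y_i}^2\big)-\frac{\sum_y\bar R_y}{mt^2(1+t)}.$$

Define $Z(t)=(t+\Phi)(\hat W-\hat G/G)$. Then
$$\frac{\hat G}G=\hat W-\frac Z{t+\Phi},\qquad \hat\Phi-\Phi=Z\,\frac G{\hat G}.\tag{7}$$
Since $(t+\Phi)(1-\gamma)=(a-\Phi)\gamma$, each sample contributes to $mZ$ the mean-zero quantity
$$(a-\Phi)\gamma+(I-a)\gamma^2=(I-\Phi)+\xi,$$
where
$$\xi=(a-\Phi)(\gamma-1)+(I-a)(\gamma^2-1).$$
Consequently $Z=Z_0+Z_1+Z_2$, with
$$Z_0=(\hat U-U)-\Phi\,(\hat W-1),\qquad Z_1=\frac1m\sum_{i\le N}\xi_i-\mathbb E\xi,\qquad Z_2=\frac{(t+\Phi)^2}{mt^2(1+t)}\sum_y\bar R_y.$$

To bound $Z_1$, note that
$$a\gamma^2\le\frac{a(1+t)}{a+t}\cdot\frac{1+t}{a+t}\le\frac1s.$$
Using $\mathbb E[I\mid Y]=a$, we get
$$\mathbb E\xi^2\le\mathbb E\big[(\gamma-1)^2\big(1+a(\gamma+1)^2\big)\big]\le\frac{5\Phi'}s=5t\Phi'w(t).$$
For $Z_0$ we use $0\le\Phi\le1$, and for $Z_2$ we use (6) and $K/(m\ln K)=2\omega$. Altogether,
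$$\mathbb E\sup_tZ_0(t)^2\le\frac4m,\qquad \mathbb EZ_1(t)^2\le\frac{5t\Phi'(t)w(t)}m,\qquad \mathbb EZ_2(t)^2\le480\,\omega^2w(t)^2.\tag{8}$$

**Step 2: the grid.** Let $\Delta_j=L-F(t_j)\ge0$. We claim that
$$\min_{j\le J}\Delta_j\le4\kappa t_1,\qquad b\,t_j\Phi'(t_j)\le2(\Delta_j+\kappa t_j).\tag{9}$$

If $F'(t_1)\le0$, concavity and (4) give $\Delta_1\le\kappa t_1$. Otherwise, since $F'(t_J)\le t_J^{-2}-\kappa\le0$, there is a maximizer $t_*\in(t_{j-1},t_j]$ with $2\le j\le J$. Lemma A.1(3) gives $b\Phi'(t)\ge\kappa t_*^2/t^2$ for $t\ge t_*$. Therefore
$$\Delta_j\le\kappa\int_{t_*}^{t_j}\Big(1-\frac{t_*^2}{t^2}\Big)dt=\frac{\kappa(t_j-t_*)^2}{t_j}\le4\kappa t_1.$$

Lemma A.1(3) also gives $\Phi(2t)-\Phi(t)\ge t\Phi'(t)/2$. The second claim now follows from $L\ge F(2t_j)$.

**Step 3: uniform control.** Write $w_j=w(t_j)\le w_1/j^2$. Since $K/\ln K>2$, we have $1/m\le\omega$. Then (3) gives
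$$\frac1{mt_1^2}\le\frac{w_1}m\le\omega w_1=\frac{\kappa t_1}\Lambda\le\frac r\Lambda.\tag{10}$$
Also $J\le1+\kappa^{-1/2}+1/t_1$. Hence
$$\sum_j\frac{w_j}m\le\frac{2\kappa t_1}\Lambda,\qquad \sum_j\frac{\kappa t_jw_j}m\le\frac\kappa m\Big(J+\frac2{t_1}\Big)\le\frac2m+\frac{3\kappa}{mt_1}\le\frac{5r^2}\Lambda.$$

By (8) and (9),
$$\sum_j\frac{\mathbb EZ_1(t_j)^2}{(\Delta_j+r)^2}\le\frac{10}b\sum_j\Big(\frac{w_j}{mr}+\frac{\kappa t_jw_j}{mr^2}\Big)=O(1/\Lambda).$$
Using $t\Phi'\le\Phi$ in place of (9), we also have
$$\sum_j\frac{\mathbb EZ_1(t_j)^2}{(t_j+\Phi(t_j))^2}\le\frac54\sum_j\frac{w_j}{mt_j}=O(1/\Lambda).$$
For the other two terms, (8), (10) and the definition of $r$ give
$$\mathbb E\sup_tZ_0(t)^2+\sum_j\mathbb EZ_2(t_j)^2=O\big(\min\{r,t_1\}^2/\Lambda\big).$$
Finally, $\mathbb E(\hat W-1)^2=1/m\le1/\Lambda$.

By Markov's inequality, with probability $1-O(1/\Lambda)$ we have $|\hat W-1|\le1/4$ and
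$$|Z(t_j)|\le\min\Big\{\frac{\Delta_j+r}2,\ \frac{t_j+\Phi(t_j)}4\Big\}\qquad\text{for all }j\le J.$$
Choose $\Lambda$ so that this probability is at least $0.99$.

On this event $N=m\hat W\le n$. By (7), $\hat G(t_j)\ge G(t_j)/2$ and $|\hat\Phi(t_j)-\Phi(t_j)|\le\Delta_j+r$. Thus
$$L-2\Delta_j-r\ \le\ b\hat\Phi(t_j)-\kappa t_j\ \le\ L+r.$$
By (9), the maximum over $j$ lies in $[L-9r,\,L+r]$. This proves the proposition. ∎

### A.3 A Moment-Matching Lemma

Both lower bounds use the following weights. Write $\mathrm{poi}(\lambda;k)=e^{-\lambda}\lambda^k/k!$.

**Lemma A.3.** Let $d\ge1$ and $0<\eta\le1/4$. On the set $\mathcal N=\{\eta,\frac12,1,4,9,\dots,d^2\}$, define
$$\sigma_x=\prod_{x'\in\mathcal N\setminus\{x\}}\frac{x'}{x'-x}.$$

1. $\sum_x\sigma_xp(x)=p(0)$ for every polynomial $p$ of degree at most $d+1$.
2. $|\sigma_{1/2}|\le12\eta$ and $|\sigma_{i^2}|\le3\eta/i^4$. Moreover, $\sum_{x\ne\eta}|\sigma_x|\le16\eta$ and $1\le\sigma_\eta\le1+16\eta$.
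3. For $z>0$, we have $1-\sum_x\sigma_x\frac z{x+z}=\prod_x\frac x{x+z}$.
4. If $0<h\le1/(4ed)$, then $\sum_{k\ge0}\big|\mathbf 1_{\{k=0\}}-\sum_x\sigma_x\,\mathrm{poi}(hx;k)\big|\le10\cdot2^{-d}$.

*Proof.* Part 1 is Lagrange interpolation.

For part 2, we use
$$\prod_{j\le d,\ j\ne i}\frac{j^2}{|j^2-i^2|}=\frac{2\,d!^2}{(d-i)!\,(d+i)!}\le2,\qquad \prod_{j\ge1}\frac{j^2}{j^2-1/2}=\frac{\pi/\sqrt2}{\sin(\pi/\sqrt2)}<3.$$
The two remaining factors of $|\sigma_{i^2}|$ are at most $4\eta/(3i^2)$ and $1/i^2$. The remaining factor of $|\sigma_{1/2}|$ is at most $4\eta$. Every factor of $\sigma_\eta$ is at least $1$, and $\sum_x\sigma_x=1$ gives its upper bound.

For part 3, apply part 1 to the polynomial
$$p(x)=\frac z{x+z}\Big(1-\prod_{x'\in\mathcal N}\frac{x'-x}{x'+z}\Big).$$

For part 4, expand $e^{-hx}$ as a power series. Terms of total degree at most $d$ cancel by part 1. Since $\sum_x|\sigma_x|\le10$ and $hx\le d/(4e)$, the rest is at most
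$$10\sum_{j>d}\frac{(d/2e)^j}{j!}\le10\sum_{j>d}2^{-j}.\qquad∎$$

### A.4 Proof of the Lower Bound in Theorem 2.3

For each label, fix one input with loss $0$ and one with loss $1$, and give them masses $u_y$ and $v_y$. A sample from such a distribution is equivalent to its counts $(A_y,B_y)_y$.

We use the following standard reduction. Suppose that two priors on $P$ induce laws of the $n$ samples at total variation distance at most $1/2$. Suppose also that $\mathcal R_\rho\ge r_0$ with probability at least $0.9$ under prior $0$, and that $\mathcal R_\rho\le r_1$ with probability at least $0.9$ under prior $1$. Then $\mathrm{Slack}\ge r_0-r_1$. Indeed, a valid certificate is at least $r_0$ with probability at least $0.89$ under prior $0$, and hence at least $0.39$ under prior $1$. A slack below $r_0-r_1$ would bound the latter probability by $0.11$.

For the term $n^{-1/2}$, put all mass on one class, with accuracy $\frac12$ or $\frac12+\frac1{3\sqrt n}$. Pinsker's inequality bounds the total variation by $1/2$. Since $L=ba$, the risks differ by $b/(3\sqrt n)$. It remains to obtain the other two terms.

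**Step 1: the priors.** Let $c_0=1/300$. Let $K_0$ be a large universal constant and $c$ a small one, and put
$$\tau=\frac{c\,\omega}K\le\frac c{n\ln K}.$$
We choose a number $k$ of rare classes and two probability measures $\pi_0,\pi_1$.

- If $K<K_0$, let $k=1$, $\pi_0=\delta_0$ and $\pi_1=\delta_1$.
- If $K\ge K_0$, let $k=K-1$. Apply Lemma A.3 with $\eta=1/4$ and $d=\lceil\log_2(100K)\rceil\le13\ln K$. Let $\sigma^\pm$ be the positive and negative parts of $\sum_x\sigma_x\delta_x$, and let $\mu\in[1,5]$ be the mass of $\sigma^+$. Put $\pi_0=(\delta_0+\sigma^-)/\mu$ and $\pi_1=\sigma^+/\mu$.

In the second case, parts 1 and 2 of the lemma show that $\pi_0$ and $\pi_1$ have a common mean $\bar x\le4$ and second moments at most $2d$. In both cases,
$$\mathbb E_{\pi_0}\frac z{x+z}-\mathbb E_{\pi_1}\frac z{x+z}\ge c_0\qquad\text{for }0<z\le1.\tag{11}$$
This is immediate in the first case. In the second, part 3 bounds the difference below by $\frac15\cdot\frac15\cdot\frac13\cdot\frac\pi{\sinh\pi}>c_0$.

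Put $\theta=k\tau\in[c\omega/K_0,\ c]$. Define $t$ by $\kappa t^3/(1+t)=\theta$, and let $s=t/(1+t)$ and $V=\kappa t^2=\theta/s$. Considering $t\le1$ and $t\ge1$ separately gives $V\le(2\theta)^{2/3}$, so $V$ is small when $c$ is. Moreover, $\kappa t^2\ge\theta$ and $\kappa t^3\ge\theta$, so
$$\kappa t\ge\max\{\kappa^{1/2}\theta^{1/2},\ \kappa^{2/3}\theta^{1/3}\}.\tag{12}$$

Under prior $i$, draw $x_1,\dots,x_k$ independently from $\pi_i$. Set
$$u_y=\tau x_y,\quad v_y=\frac\tau s\quad(y\le k),\qquad u_K=1-V-\tau\sum_{y\le k}x_y,\quad v_K=0.$$
Any other class has mass zero. If $\tau\sum_yx_y>1/2$, first reset all $x_y$ to $0$. By Markov's inequality, this happens with probability at most $8c$. Every resulting $P$ is a probability distribution with risk exactly $V$.

**Step 2: the samples are close.** If $K<K_0$, the two distributions are at total variation distance $\tau$, and $n\tau\le1/2$.

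Suppose that $K\ge K_0$, and first take a sample of size $N\sim\mathrm{Poi}(2n)$. Let $\bar u=1-V-\theta\bar x\ge1/2$. Consider an idealized experiment in which there is no reset and $A_K\sim\mathrm{Poi}(2n\bar u)$.

In this experiment all counts are independent, and only $A_1,\dots,A_k$ depend on the prior. For small $c$ we have $h=2n\tau\le1/(4ed)$. By Lemma A.3(4), the two idealized laws are within $5k2^{-d}\le1/20$.

The Hellinger affinity of two Poisson laws gives
$$\mathrm{TV}(\mathrm{Poi}(\lambda),\mathrm{Poi}(\lambda'))\le|\sqrt\lambda-\sqrt{\lambda'}|\le\frac{|\lambda-\lambda'|}{\sqrt{\lambda'}}.$$
Each true law therefore differs from its idealized version by at most
$$8c+\sqrt{\frac{2n}{\bar u}\operatorname{Var}\Big(\tau\sum_yx_y\Big)}\le8c+\sqrt{8\,n\tau d\,\theta}\le19c.$$
For small $c$, the two Poissonized laws are thus within $1/4$.

The size $N$ is observed and independent of $P$, and $\mathbb P(N\ge n)\ge1/2$. Total variation is nondecreasing in the sample size. The laws of $n$ samples are therefore within $1/2$.

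**Step 3: the risks are separated.** Let
$$\Psi(z)=\frac1k\sum_{y\le k}\frac z{x_y+z}.$$
Call a draw from prior $i$ *good* if there is no reset and $|\Psi(z)-\mathbb E_{\pi_i}\frac z{x+z}|\le c_0/4$ for all $z>0$. For $K<K_0$, every draw is good.

For $K\ge K_0$, note that each function $x\mapsto z/(x+z)$ is monotone with values in $[0,1]$. The deviation is therefore at most the uniform distance between the empirical and true distribution functions. By the Dvoretzky–Kiefer–Wolfowitz inequality (Massart, 1990), this distance exceeds $c_0/4$ with probability at most $2e^{-kc_0^2/8}$. For large $K_0$ and small $c$, a draw is good with probability at least $0.9$.

Take any good $P_0$ and $P_1$ from the two priors. By (11), $\Psi_0-\Psi_1\ge c_0/2$ on $(0,1]$. Note that $V\le t$, because $\kappa t=\sqrt{\kappa V}\le1$.

Fix $t'\in[V,t]$, and put $z=\frac{t'}{s(1+t')}\le1$. Then $S_i(t')=\theta z(1-\Psi_i(z))$. By (2),
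$$G_0(t')-G_1(t')\ge\frac{c_0}2\cdot\frac V{t'(1+t')^2},\qquad G_i(t')\le\frac{1+V/t'}{1+t'}\le\frac2{1+t'}.$$
Consequently,
$$\Phi_1(t')-\Phi_0(t')=\frac{G_0(t')-G_1(t')}{G_0(t')\,G_1(t')}\ge\frac{c_0V}{8t'}\ge\frac{c_0}8\,\kappa t.$$

By Lemma A.1(2), $F_0$ is nonincreasing on $[t,\infty)$. Together with (4), this gives
$$L_0\le\max_{[V,t]}F_0+\kappa V\le L_1-\frac{bc_0}8\,\kappa t+\kappa V.$$
Now $\kappa V=(\kappa t)^2\le\kappa t\sqrt V$, and $\sqrt V\le bc_0/16$ for small $c$. Hence
$$\mathcal R_\rho(P_0)-\mathcal R_\rho(P_1)\ge\frac{bc_0}{16}\,\kappa t.$$

This holds for every good pair, so the reduction applies. By (12), with $\kappa\ge\rho^2$ and $\theta\ge c\omega/K_0$, the slack is at least a universal constant times $\rho\,\omega^{1/2}+\rho^{4/3}\omega^{1/3}$. ∎

### A.5 Proof of Theorem 3.2

By Lemma 2.2, $\mathcal R_\rho(P)$ depends only on the law of $a=a_Y$. If $a=1-\epsilon$ surely, then $\mathcal R_\rho=\epsilon+\kappa(1-\epsilon)$.

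If $a\sim\mathrm{Bernoulli}(1-\epsilon)$, then $\mathcal R_\rho\ge\Gamma_\rho(\epsilon)$. To see this, write $\epsilon=\sin^2\varphi$ and $1-\rho^2=\cos\vartheta$ with acute angles. The condition on $\rho$ says that $\varphi+\vartheta\le\pi/2$. Rescale the classes with $a=0$ to total mass $\sin^2(\varphi+\vartheta)=\Gamma_\rho(\epsilon)$, and the others to the remaining mass. This shift has $\sum_y\sqrt{p_yq_y}=\cos\vartheta$, so it is feasible.

We construct indistinguishable priors near these two laws.

**Step 1: the priors.** Fix a small $\eta\le1/25$. Take the weights of Lemma A.3 with $d=\lceil2\log_2K\rceil$. Draw $x_1,\dots,x_K$ independently from
$$\pi(x)=\frac{|\sigma_x|}{x\,\Sigma},\qquad \Sigma=\sum_{x\in\mathcal N}\frac{|\sigma_x|}x\ge\frac1\eta,$$
and put $p_y=x_y/\sum_{y'}x_{y'}$.

A *pure* class has an independent accuracy $a_y\sim\mathrm{Bernoulli}(1-\epsilon)$. A *mixed* class has $a_y=1-\epsilon$. Under prior $0$, class $y$ is pure if $\sigma_{x_y}>0$ and mixed otherwise. Under prior $1$, the two roles are exchanged.

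**Step 2: the samples are close.** Let $h=1/(4ed)$, and draw $\mathrm{Poi}(hx_y)$ samples from class $y$. Under either prior, the classes are independent.

Given $k$ samples from a class, let $\nu_k^{\rm pure}$ and $\nu_k^{\rm mixed}$ be the two laws of its number of errors. They coincide for $k\le1$. On the event of $k\ge2$ samples, the two priors give laws whose difference is
$$(\nu_k^{\rm pure}-\nu_k^{\rm mixed})\sum_x\frac{\sigma_x}{x\Sigma}\,\mathrm{poi}(hx;k)=(\nu_k^{\rm pure}-\nu_k^{\rm mixed})\,\frac h{k\Sigma}\sum_x\sigma_x\,\mathrm{poi}(hx;k-1).$$
By Lemma A.3(4), the total variation distance is at most $10\cdot2^{-d}$ per class. It is therefore at most $10/K$ overall.

Given the parameters, the total sample size is Poisson with mean at least
$$\lambda_0=h\eta K\ge\frac{\eta K}{55\ln K}.$$
Take $c_2=\eta/110$, so that $n\le\lambda_0/2$. By Chebyshev's inequality, there are at least $n$ samples except with probability $4/\lambda_0$. When there are, the first $n$ in random order are independent draws from $P$. The laws of $n$ samples under the two priors are thus within $10/K+8/\lambda_0$, which tends to $0$ as $K\to\infty$.

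**Step 3: the risks are separated.** Since $\sum_yx_y\ge\eta K$, the expected total mass of the classes with $x_y\ne\eta$ is at most
$$\frac1{\eta\Sigma}\sum_{x\ne\eta}|\sigma_x|\le16\eta.$$
This mass is therefore at most $4\sqrt\eta$ with probability at least $1-4\sqrt\eta$.

The classes with $x_y=\eta$ all have the same mass. They are pure under prior $0$ and mixed under prior $1$. Each class is of this kind with probability at least $1-32\eta^2\ge1/2$. By the law of large numbers, each of the following holds with probability at least $1-4\sqrt\eta-o(1)$:

- Under prior $0$, the law of $a$ is within $5\sqrt\eta$ of $\mathrm{Bernoulli}(1-\epsilon)$ in total variation.
- Under prior $1$, it is within $5\sqrt\eta$ of the point mass at $1-\epsilon$.

Call such draws good. Choose $\eta$ so that $3(5\sqrt\eta)^{1/2}\le\zeta$ and $8\sqrt\eta<\zeta$. By (5), a good draw from prior $0$ has $\mathcal R_\rho\ge\Gamma_\rho(\epsilon)-\zeta$. A good draw from prior $1$ satisfies the first two conclusions of the theorem.

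By validity, $\hat C\ge\Gamma_\rho(\epsilon)-\zeta$ with probability at least $0.99-4\sqrt\eta-o(1)$ under prior $0$. By Step 2, the same holds under prior $1$. Discarding the draws that are not good costs at most another $4\sqrt\eta+o(1)$. For large $K$, some good $P$ from prior $1$ therefore satisfies
$$\mathbb P\big(\hat C\ge\Gamma_\rho(\epsilon)-\zeta\big)\ge0.99-\zeta.\qquad∎$$
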